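# Density Convolution Improves the Support Vector Machine at Every Bandwidth for Gaussian Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*— The density-convoluted support vector machine (DCSVM) replaces the hinge loss by its convolution with a kernel. It is known to converge at the same rate as the support vector machine (SVM), and it has been observed to classify better. We ask whether convolution can ever make the SVM less efficient. For two equally likely Gaussian classes with a common covariance, we prove that it cannot if the kernel is symmetric and log-concave. The asymptotic efficiency of the DCSVM relative to the SVM then exceeds one at every bandwidth and every class separation. For an arbitrary symmetric kernel, the relative efficiency lies between $1/e$ and $e/2$. The lower bound is sharp already among mixtures of two centered normal densities. We further show that this relative efficiency governs the elastic-net estimators in ultra-high dimensions, where it is the limiting ratio of their excess misclassification errors. A bandwidth that tends to zero forfeits the gain.**

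***Index Terms*— Classification, DCSVM, asymptotic relative efficiency, log-concave kernel, ultra-high dimension.**

## I. Introduction

Smoothing the hinge loss is usually regarded as a computational device. Wang, Zhou, Gu, and Zou [20] gave it a statistical form. They convolved the hinge loss with a kernel $K$ of bandwidth $h$, obtaining a loss $L_h$, and defined the elastic-net DCSVM by

$$\min_{\beta_0,\boldsymbol\beta}\ \frac1n\sum_{i=1}^nL_h\big(y_i(\mathbf x_i^{\mathrm T}\boldsymbol\beta+\beta_0)\big)+\lambda_0\|\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1.\tag{I.1}$$

With $s$ relevant predictors out of $p$, they proved the rate $\sqrt{s\log p/n}$, which is also the rate obtained for the $\ell_1$-norm SVM in [18]. Refined rates for Lipschitz losses are given in [6]. Later work has taken the DCSVM to decentralized learning [4] and to inference with a vanishing bandwidth [21].

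Rates do not say which classifier is better. Yet in all fourteen Gaussian simulation settings of [20], both the Gaussian and the Epanechnikov kernel gave a smaller average error than the hinge loss. This raises a question. Does the improvement depend on a fortunate choice of kernel and bandwidth, or does every convolution help?

Several lines of work bear on the question. Efron [7] compared logistic regression with linear discriminant analysis through their excess errors under the Gaussian model. Lee and Wang [16] extended the comparison, for fixed $p$, to several individual losses including the hinge, whose asymptotic theory is due to [14]. Mai and Liao [17] treated smooth losses with a ridge penalty when $p$ is proportional to $n$. They showed that the variance of the classifier is governed by the first two moments of its dual weights, and that the square loss is optimal. In quantile regression, [8] and [12] showed that a small bandwidth gives a higher-order reduction in variance. To our knowledge, no earlier result orders a class of smoothed losses against the hinge loss at all bandwidths.

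In this paper, we first prove such an ordering for Gaussian classes. Every symmetric log-concave kernel, at every positive bandwidth, is strictly more efficient than the hinge loss. This covers the Gaussian, Epanechnikov, uniform, triangular, biweight, logistic and Laplace kernels. We then show that the conclusion fails for general symmetric kernels, for which the worst relative efficiency is exactly $1/e$. The two statements are analogous to the theorems of Chernoff and Savage [5] and of Hodges and Lehmann [11] on rank tests. Finally, we prove that the same relative efficiency applies to the penalized estimators (I.1) when $p$ is much larger than $n$.

## II. Efficiency of the Density-Convoluted SVM

### A. Notation and Definitions

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $x_+=\max\{x,0\}$, and $\|\mathbf w\|_{\boldsymbol\Sigma}^2=\mathbf w^{\mathrm T}\boldsymbol\Sigma\mathbf w$. The subvector of $\mathbf w$ indexed by a set $\mathbb A$ is $\mathbf w_{\mathbb A}$. The notation $a_n\gg b_n$ means $b_n=o(a_n)$.

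A *kernel* is a symmetric probability density $K$ with a finite first moment. Let $Z$ and $Z'$ be independent variables with density $K$. The convoluted loss is

$$L_h(t)=\mathbb E(1+hZ-t)_+,\qquad h\ge0.$$

Thus $L_0$ is the hinge loss, and $h=0$ always refers to the SVM.

### B. The Effective Fraction of the Sample

The observations are independent copies of $(y,\mathbf x)$, where

$$\mathrm P(y=1)=\mathrm P(y=-1)=\tfrac12,\qquad \mathbf x\mid y\sim\mathrm N(y\boldsymbol\mu,\boldsymbol\Sigma).\tag{II.1}$$

This model contains the simulation designs of [20]. Define

$$\Delta=(\boldsymbol\mu^{\mathrm T}\boldsymbol\Sigma^{-1}\boldsymbol\mu)^{1/2}>0,\qquad \mathbf v=\boldsymbol\Sigma^{-1}\boldsymbol\mu/\Delta,\qquad M=y\mathbf x^{\mathrm T}\mathbf v\sim\mathrm N(\Delta,1).$$

The Bayes rule is $\operatorname{sgn}(\mathbf x^{\mathrm T}\mathbf v)$, and its error is $\Phi(-\Delta)$.

*Lemma 1:* For every kernel and every $h\ge0$, the risk $\mathbb EL_h(y(\mathbf x^{\mathrm T}\boldsymbol\beta+\beta_0))$ has the unique minimizer $(\beta_0,\boldsymbol\beta)=(0,c_h\mathbf v)$. The number $c_h$ is positive and continuous in $h$. It is determined by

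$$\mathbb E[M\psi_h(M)]=0,\qquad\text{where }\psi_h(m)=\mathrm P(1+hZ>c_hm).\tag{II.2}$$

All these classifiers therefore estimate the Bayes rule, and they differ only in accuracy. The number $\psi_h(M)$ is the weight that an observation receives in the estimating equation. Put

$$A_h=\mathbb E\psi_h(M),\qquad Q_h=\mathbb E\psi_h(M)^2,\qquad \mathcal E_h=A_h^2/Q_h.\tag{II.3}$$

We call $\mathcal E_h$ the *effective fraction*. It is Kish's effective sample size [13] per observation, and it is the analogue of the moment ratio in [17]. For the SVM the weights are zero or one, so $\mathcal E_0$ is the population fraction of support vectors. Theorem 3 will show that $\mathcal E_h/\mathcal E_0$ is the asymptotic efficiency of the DCSVM relative to the SVM.

### C. Sparse Estimators

Let $\mathbb A$ be the support of $\mathbf v$, let $s=|\mathbb A|$, and let $r_n=\sqrt{s\log p/n}$. To compare two losses, we measure each penalty against the noise level of the corresponding gradient. We thus write the tuning parameters in (I.1) as

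$$\lambda=a_1\sqrt{Q_h\log p/n},\qquad \lambda_0=a_2\sqrt s\,\lambda/c_h.\tag{II.4}$$

Here $\mathbf a=(a_1,a_2)$ ranges over a fixed compact set $\mathcal T\subset(\sqrt2,\infty)\times[0,\infty)$. The value $a_1=\sqrt2$ is the usual universal threshold, and $a_2=0$ gives the lasso.

Let $\mathrm{Exc}_h(\mathbf a)$ be the misclassification probability of a minimizer of (I.1), given the training data, minus $\Phi(-\Delta)$. Our results hold for any choice of minimizer. The excess error under the best tuning in $\mathcal T$ is

$$\mathrm{Exc}_h^*=\inf_{\mathbf a\in\mathcal T}\mathrm{Exc}_h(\mathbf a).$$

The set $\mathcal T$ may be a single point.

## III. Theoretical Studies

Convolution has two effects on $\mathcal E_h$. It spreads the weights, which helps. It also changes $c_h$, and can thereby move the weights toward a region with few observations. Our main result says that the first effect prevails for log-concave kernels.

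*Theorem 1:* Let $K$ be a log-concave kernel. Then $\mathcal E_h>\mathcal E_0$ for every $h>0$ and every $\Delta>0$.

The proof also applies to the weight $1/(1+e^{2\Delta m})$ of logistic regression. Hence logistic regression has a larger effective fraction than the SVM at every separation. The next theorem shows that log-concavity cannot be weakened to unimodality.

*Theorem 2:* For every kernel, every $h>0$ and every $\Delta>0$,

$$\frac1e<\frac{\mathcal E_h}{\mathcal E_0}<\frac e2.$$

The infimum of the ratio is $1/e$, even when $K$ is restricted to mixtures of two centered normal densities.

We now turn to the penalized estimators, for which we use the following conditions.

*Assumption 1:* Model (II.1) holds with $\Delta$ fixed. The matrix $\boldsymbol\Sigma$ has unit diagonal, and its smallest eigenvalue is bounded away from zero. Moreover, $p\to\infty$ and $s\log p=o(n)$. The kernel is fixed, and $h=h_n\to\bar h\in[0,\infty)$.

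*Assumption 2:* $s(\log p)^7=o(n)$ and $\min_{j\in\mathbb A}|v_j|\gg\sqrt{\log p/n}$.

Define $\mathrm{pen}_{\mathbf a}(\boldsymbol\beta)=a_1\sqrt{\log p}\,(\|\boldsymbol\beta\|_1+a_2\sqrt s\|\boldsymbol\beta\|_2^2)$. For $\boldsymbol\zeta\in\mathbb R^p$ and $\sigma>0$, consider the denoising problem

$$\mathbf w^*_{\mathbf a}(\sigma)=\operatorname*{argmin}_{\boldsymbol\mu^{\mathrm T}\mathbf w=0}\ \tfrac12\|\mathbf w\|_{\boldsymbol\Sigma}^2-\sigma\boldsymbol\zeta^{\mathrm T}\mathbf w+\sigma\,\mathrm{pen}_{\mathbf a}(\mathbf v+\mathbf w),\tag{III.1}$$

which does not involve the loss function.

*Theorem 3:* Suppose Assumption 1 holds, and put $\sigma=(\Delta^2n\mathcal E_h)^{-1/2}$. On a suitable probability space there are independent variables $\boldsymbol\zeta\sim\mathrm N(\mathbf 0,\boldsymbol\Sigma)$ and $\zeta_0$, with $\zeta_0$ asymptotically standard normal, such that the following statements hold.

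(i) Uniformly in $\mathbf a\in\mathcal T$,

$$\Big\{\frac{2\,\mathrm{Exc}_h(\mathbf a)}{\Delta\phi(\Delta)}\Big\}^{1/2}=\big\{\sigma^2\zeta_0^2+\|\mathbf w^*_{\mathbf a}(\sigma)\|_{\boldsymbol\Sigma}^2\big\}^{1/2}+O_p(r_n^{7/6}).$$

(ii) If Assumption 2 also holds, there is a function $\Omega$, depending on neither $K$ nor $h$, such that

$$n\mathcal E_h\,\mathrm{Exc}_h^*=\frac{\phi(\Delta)}{2\Delta}\{\zeta_0^2+\Omega(\boldsymbol\zeta)^2\}\{1+o_p(1)\}.$$

(iii) If Assumption 2 holds and $s\to\infty$, then $\mathrm{Exc}_0^*/\mathrm{Exc}_h^*\to\mathcal E_{\bar h}/\mathcal E_0$ in probability.

By part (i), the kernel, the bandwidth and the sample size act to first order only through $n\mathcal E_h$. The expansion is in the spirit of [2], which requires a Lipschitz second derivative and so excludes the hinge loss.

The excess error can be of smaller order than $r_n^2$. This happens for the lasso in the designs of [20], where $\operatorname{sgn}(\mathbf v)$ is proportional to $\boldsymbol\mu$. Parts (ii) and (iii) control the relative error and cover this case too.

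Under the conditions of part (iii), Theorems 1 and 3 give the following conclusion. For a log-concave kernel and any fixed $h>0$, the tuned DCSVM has a strictly smaller misclassification error than the tuned SVM on the same data, with probability tending to one. If instead $h_n\to0$, as with the rule $h\propto n^{-1/5}$ suggested in [20], the ratio of the excess errors tends to one.

## IV. Computation

Problem (I.1) can be solved by the coordinate descent algorithm of [20]. Its majorization constant is proportional to $1/h$, so it stays bounded at a fixed bandwidth.

The effective fraction can be estimated from the fitted weights, as in [17]. Let $\hat\alpha_i=-L_h'(y_i(\mathbf x_i^{\mathrm T}\hat{\boldsymbol\beta}+\hat\beta_0))$ and

$$\hat{\mathcal E}_h=\Big(\sum_{i=1}^n\hat\alpha_i\Big)^2\Big/\Big(n\sum_{i=1}^n\hat\alpha_i^2\Big).$$

*Lemma 2:* If Assumption 1 holds, $K$ is bounded and $h>0$ is fixed, then $\hat{\mathcal E}_h=\mathcal E_h+O_p(r_n)$.

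Maximizing $\hat{\mathcal E}_h$ over a finite list of such kernels and bandwidths therefore selects a most efficient pair with probability tending to one.

## V. Numerical Studies

The size of the gain is explicit for well-separated classes. Suppose that $\Lambda(a)=\log\mathbb Ee^{aZ}$ is finite for all $a$. We show in Appendix C that

$$\lim_{\Delta\to\infty}\frac{\mathcal E_h}{\mathcal E_0}=e^{a/h-1}\frac{(\mathbb Ee^{aZ})^2}{\mathbb Ee^{a\min(Z,Z')}},\qquad\text{where } a>0\text{ solves }\frac ah+a\Lambda'(a)=1.\tag{V.1}$$

Table I evaluates this formula. Its last entry shows that the upper bound $e/2\approx1.36$ of Theorem 2 cannot be lowered below $1.33$.

**TABLE I.** Limiting efficiency (V.1) of the DCSVM relative to the SVM. The compact kernels are supported on $[-1,1]$.

| Kernel | $h=0.25$ | $h=0.5$ | $h=1$ | $h\to\infty$ |
|---|---|---|---|---|
| Gaussian | 1.12 | 1.19 | 1.25 | 1.26 |
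| Epanechnikov | 1.06 | 1.11 | 1.19 | 1.33 |
| Uniform | 1.08 | 1.14 | 1.22 | 1.33 |

## VI. Discussion

For Gaussian classes, the SVM is the least efficient member of every log-concave DCSVM family. It may need a third more observations than a smoothed version, and to first order it never needs $36\%$ more. A heavily contaminated kernel reverses the comparison and can cost a factor of nearly $e$.

The results have limits. The Gaussian model is used both to remove the smoothing bias and to reduce efficiency to (II.3). Within that model we do not claim that the DCSVM is optimal among all losses; see [16] and [17]. Theorem 3 covers penalties of order $\sqrt{\log p/n}$ above the universal threshold, and does not cover the whole solution path. It would be interesting to treat unequal class probabilities, and to find the exact supremum in Theorem 2.

## Appendix

Throughout, $f(m)=\phi(m-\Delta)$, $F(m)=\Phi(m-\Delta)$ and $J(x)=\mathbb E(x-M)_+$, so that $J'=F$. We drop the subscript $h$ from $c,\psi,A,Q$.

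### A. Proof of Lemma 1

The vector $y\mathbf x\sim\mathrm N(\boldsymbol\mu,\boldsymbol\Sigma)$ is independent of $y$. Take an independent $G\sim\mathrm N(0,1)$ and set

$$\boldsymbol\xi=y\mathbf x-\boldsymbol\mu+(G-M+\Delta)\boldsymbol\Sigma\mathbf v.$$

Then $y$, $M$ and $\boldsymbol\xi\sim\mathrm N(\mathbf 0,\boldsymbol\Sigma)$ are independent. Also $y\mathbf x^{\mathrm T}\mathbf w=\boldsymbol\xi^{\mathrm T}\mathbf w$ whenever $\boldsymbol\mu^{\mathrm T}\mathbf w=0$.

Write $\boldsymbol\beta=t\mathbf v+\mathbf w$ with $\boldsymbol\mu^{\mathrm T}\mathbf w=0$. By Jensen's inequality the risk is at least $\mathbb EL_h(tM)$. This convex function of $t$ is coercive and has a negative derivative at zero. It therefore has a minimizer $c>0$, and (II.2) is the first-order condition.

Define

$$\tau=1/c,\qquad V=\tau hZ,\qquad T=\tau+V,\qquad \ell(m)=L_h(cm)/c=\mathbb E(T-m)_+.$$

Then $\psi(m)=\mathrm P(T>m)$ and $A=\mathbb EF(T)$. Since $\mathbb E[M;M<x]=\Delta F(x)-f(x)$, condition (II.2) says that

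$$\mathbb Ef(T)=\Delta A.\tag{A.1.1}$$

Parametrize $(\beta_0,\boldsymbol\beta)=c\,(b,(1+\rho)\mathbf v+\mathbf w)$ by $\mathbf u=(\rho,b,\mathbf w)$, where $\boldsymbol\mu^{\mathrm T}\mathbf w=0$. Put

$$\|\mathbf u\|^2=\rho^2+b^2+\|\mathbf w\|_{\boldsymbol\Sigma}^2,\qquad d(\mathbf u)=\rho M+by+\boldsymbol\xi^{\mathrm T}\mathbf w.$$

The risk divided by $c$ is

$$\mathbb E\ell(M+d)=\tfrac12\sum_\pm\Psi\big((1+\rho)\Delta\pm b,\ (1+\rho)^2+\|\mathbf w\|_{\boldsymbol\Sigma}^2\big),$$

where $\Psi(x,t)=\mathbb E\ell(x+\sqrt tG)$. We have $\Psi_{xx}=2\Psi_t=\mathbb E[t^{-1/2}\phi((T-x)/\sqrt t)]$. Hence the derivatives of $\Psi$ of orders one to three are bounded near $(\Delta,1)$, uniformly in the law of $T$. Direct differentiation in $\rho$, together with (II.2) and (A.1.1), gives

$$\mathbb E\ell(M+d)-\mathbb E\ell(M)=\frac{\Delta A}2\big(H\rho^2+b^2+\|\mathbf w\|_{\boldsymbol\Sigma}^2\big)+O(\|\mathbf u\|^3),\tag{A.1.2}$$

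where $H=\mathbb E[T^2f(T)]/(\Delta A)>0$. By convexity the minimizer is unique. Continuity of $c_h$ follows from uniqueness, convexity and $|L_h-L_{h'}|\le|h-h'|\,\mathbb E|Z|$. □

For $h=0$, put $t_0=1/c_0$. Then (II.2) reads $J(t_0)=t_0F(t_0)$. Since $J(x)/x=\mathbb EL_0(M/x)$, we obtain

$$\mathcal E_0=F(t_0)=J(t_0)/t_0=\min_{x>0}J(x)/x.\tag{A.1.3}$$

### B. Proof of Theorem 1

*a) Notation:* We use only that $\psi(m)=\mathrm P(\tau+V>m)$ satisfies $\mathbb E[M\psi(M)]=0$, that $\tau\ge0$, and that $V$ has a symmetric log-concave density.

Let $q(z)=\mathrm P(|V|>z)$ for $z\ge0$, so that $\psi(\tau+z)=q(z)/2=1-\psi(\tau-z)$. The function $q$ is convex and log-concave. With $\kappa=-q'(0+)$, it follows that

$$q'\ge-\kappa,\qquad 1-\kappa z\le q(z)\le e^{-\kappa z},\qquad \int_z^\infty q\le q(z)/\kappa.\tag{A.2.1}$$

Let $\theta=\Delta-\tau$. We distinguish two cases according to the size of $\kappa\theta$.

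*b) The case $\kappa\theta\le0.9$:* Put $x_0=\tau+1/\kappa$ and $\chi=\psi/\psi(0)$, and define

$$D(m)=2\chi(m)-\chi(m)^2-m\chi(m)/x_0-(1-m/x_0)_+.$$

Apply $A^2/Q\ge2tA-t^2Q$ with $t=1/\psi(0)$. By (II.2) and (A.1.3),

$$\mathcal E_h-\mathcal E_0\ge\mathbb ED(M).\tag{A.2.2}$$

For $m\le\tau$ we have $D=(1-\chi)(\chi-1+m/x_0)$. Continue $\chi$ from $(-\infty,\tau]$ by its tangent line at $\tau$. The resulting function is concave, equals one at $0$, and vanishes at $x_0$. Hence $\chi\ge1-m/x_0$ on $[0,\tau]$, and the reverse inequality holds for $m\le0$. Since $\chi$ is nonincreasing, $D\ge0$ on $(-\infty,\tau]$.

Now let $m=\tau+z$ with $z\ge0$. Put $\omega=1/(2\psi(0))$ and $\gamma=1/(1+\kappa\tau)$. Then $\chi=\omega q$, and $\gamma\le\omega\le1$ by (A.2.1). We have

$$D=\chi(1-\chi)-\gamma\{(1-\kappa z)_+-(1-\kappa z)\chi\}.$$

The expression in braces is nonnegative. Replacing $\gamma$ by $\omega$, and then using $\omega\le1$ and $q-1+\kappa z\ge0$, gives $D\ge\omega D_0$, where

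$$D_0(z)=q-(1-\kappa z)_+-q\,(q-1+\kappa z).$$

Note that $\int_0^\infty(1-\kappa z)_+dz=-\kappa^{-1}\int_0^\infty qq'$ and $q(z)-1+\kappa z=\int_0^z(\kappa+q')$. By Fubini's theorem and (A.2.1),

$$\int_0^\infty D_0=\int_0^\infty\{\kappa+q'(z)\}\Big\{\frac{q(z)}\kappa-\int_z^\infty q\Big\}dz\ge0.$$

For $\kappa z\le1$ we have $D_0=(1-q)(q-1+\kappa z)\ge0$. For $\kappa z\ge1$ we have $D_0=q(2-q-\kappa z)$. The last factor is nonincreasing, and it is positive at $\kappa z=1.8$ because $e^{-1.8}<0.2$. So there is $z_0>1.8/\kappa\ge2\theta$ such that $D_0\ge0$ before $z_0$ and $D_0\le0$ after $z_0$.

On $[0,\infty)$, the function $\phi(z-\theta)-\phi(z_0-\theta)$ has the same sign pattern. Therefore

$$\int_0^\infty D_0(z)f(\tau+z)\,dz\ge\phi(z_0-\theta)\int_0^\infty D_0\ge0,$$

and $\mathbb ED(M)\ge0$.

It remains to obtain strictness. If $\psi(0)<1$, then $D(m)>0$ for all sufficiently negative $m$. If $\psi(0)=1$, then (A.2.2) is strict, because $A^2/Q-2A+Q=(A-Q)^2/Q>0$. In both cases $\mathcal E_h>\mathcal E_0$.

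*c) Reduction in the case $\kappa\theta>0.9$:* Now $\theta>0$. Define

$$R_k(x)=\int_0^\infty z^ke^{-xz-z^2/2}dz,\qquad k=0,1.$$

Thus $R_0(x)=\Phi(-x)/\phi(x)$ is the Mills ratio, and $R_1(x)=1-xR_0(x)$. We have $F(\tau)=f(\tau)R_0(\theta)$ and $J(\tau)=f(\tau)R_1(\theta)$. Also

$$f(\tau+z)+f(\tau-z)=2f(\tau)\nu(z),\qquad \nu(z)=\cosh(\theta z)e^{-z^2/2}.$$

Define $B$ and $g>0$ by

$$B=\frac{A-Q}{f(\tau)}=\int_0^\infty q\Big(1-\frac q2\Big)\nu\,dz,\qquad g^2=\int_0^\infty zq\nu\,dz.$$

Since $\mathbb E[(M-\tau)\psi(M)]=f(\tau)g^2-J(\tau)$, condition (II.2) becomes

$$\tau A/f(\tau)=R_1(\theta)-g^2.\tag{A.2.3}$$

In particular, $g^2\le R_1(\theta)$. We show in part d) that $4B>2.78g$, and in part e) that $\mathcal E_h\le\mathcal E_0$ would imply $4B<2.78g$.

*d) A lower bound for $B$:* We use a crossing argument familiar from reliability theory [1]. Suppose that a function $\delta$ is nonnegative before some $z_0>0$ and nonpositive after it, and that $\int_0^\infty z\delta(z)dz=0$. If $w(z)/z$ is nonincreasing, then

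$$\int_0^\infty w\delta=\int_0^\infty\Big\{\frac{w(z)}z-\frac{w(z_0)}{z_0}\Big\}z\delta(z)\,dz\ge0.\tag{A.2.4}$$

Choose $\eta$ so that $q_1(z)=e^{-\eta z}$ satisfies $\int zq_1\nu=g^2$. By (A.2.1), $\eta\ge\kappa$. Moreover, $R_1(\eta)\le g^2\le R_1(\theta)$. Hence

$$\eta\theta>0.9,\qquad\eta\ge\theta.\tag{A.2.5}$$

By log-concavity, $q-q_1$ changes sign at most once, from positive to negative. The function $w=1-(q+q_1)/2$ is concave and vanishes at zero. Applying (A.2.4) to $\delta=(q-q_1)\nu$ gives $B\ge\int q_1(1-q_1/2)\nu$.

Next choose $\nu_1$ with $\int zq_1\nu_1=g^2$, as follows.

- If $\eta g\ge1$, take $\nu_1(z)=\cosh(t\eta z)$ with the appropriate $t\in[0,1)$. Necessarily $t\eta<\theta$.
- If $\eta g<1$, take $\nu_1(z)=e^{-(1/g-\eta)z}$.

For $0\le\theta'\le\theta$, the function $\log\{\cosh(\theta z)/\cosh(\theta'z)\}$ is concave in $z^2$. This follows from the product formula for $\cosh$, since $\log\{(1+\alpha x)/(1+\alpha'x)\}$ is concave in $x\ge0$ when $\alpha\ge\alpha'\ge0$. Consequently $z^{-2}\log(\nu/\nu_1)$ is nonincreasing for both choices of $\nu_1$. Applying (A.2.4) with $\delta=q_1(\nu-\nu_1)$ and $w=1-q_1/2$ gives

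$$B\ge\int_0^\infty q_1(1-q_1/2)\nu_1\,dz.$$

If $\eta g\ge1$, the last integral equals $3/\{\eta(1-t^2)(4-t^2)\}$, and $g=\sqrt{1+t^2}/\{\eta(1-t^2)\}$. Therefore

$$\frac{4B}g\ge\frac{12}{(4-t^2)\sqrt{1+t^2}}\ge12\sqrt{\frac{27}{500}}>2.78,$$

the minimum occurring at $t^2=2/3$.

If $\eta g<1$, the same integral gives $4B/g\ge4-2/(1+\eta g)$. This exceeds $2.78$ as soon as $\eta^2g^2\ge0.41$. To verify that bound, write $\eta^2g^2=\Xi(\eta,\theta/\eta)$, where

$$\Xi(\eta,t)=\int_0^\infty xe^{-x}\cosh(tx)e^{-x^2/(2\eta^2)}dx=\frac{\eta^2}2\{R_1(\eta-\eta t)+R_1(\eta+\eta t)\}.$$

The function $\Xi$ increases in both arguments. The values of the decreasing function $R_1$ at $0.1,\,0.4,\,1.2,\,1.6,\,2$ exceed $0.884,\,0.625,\,0.288,\,0.209,\,0.157$, respectively. By (A.2.5), $\eta>0.9$ and $\theta/\eta>0.9/\eta^2$. Hence

$$\eta^2g^2\ge\begin{cases}\Xi(0.9,0.9)>0.405\,(0.884+0.157),&\eta\le1,\\ \Xi(1,0.6)>0.5\,(0.625+0.209),&1\le\eta\le1.2,\\ \Xi(1.2,0)>1.44\times0.288,&\eta\ge1.2.\end{cases}$$

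All three numbers exceed $0.41$. Thus $4B>2.78g$ in all cases.

*e) An upper bound for $B$:* Here $R_0$ and $R_1$ are evaluated at $\theta$. Put

$$k=R_0/\sqrt{R_1},\qquad\epsilon=\tfrac12+0.22\,\theta\sqrt{R_1}.$$

Writing $R_0^2$ as a double integral and using $z^2+z'^2\le(z+z')^2$ shows that $k\ge1$. Hence $\theta\sqrt{R_1}=(1-R_1)/k\le1$.

Boyd's inequality ([3]; see also [9, Theorem 10]) states that

$$R_0(x)<\frac{\pi}{2x+\sqrt{(\pi-2)^2x^2+2\pi}},\qquad x>0.$$

Isolating the square root, squaring, and substituting $\theta R_0=1-R_1$ yields

$$k^2\le\pi-2+(2-\pi/2)R_1\le(1.072+0.186R_1)^2.$$

The second inequality holds because the difference of its two sides is a quadratic with positive leading coefficient and negative discriminant. Since $R_1\le1$, we also get $k^2\le\pi/2$. The expression $k+0.22(1-R_1)/k$ increases in $k\ge1$, so

$$1+k+\epsilon\le1.5+1.072+0.186R_1+\frac{0.22(1-R_1)}{1.072}<2.78.\tag{A.2.6}$$

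Let $P(x)=R_1+R_0x+\epsilon x^2$. The quadratic $2.78P(x)-\{R_0+(1+\epsilon)x\}^2$ is concave, since $2.78\epsilon<(1+\epsilon)^2$. It is positive at $x=0$ because $k^2\le\pi/2$, and at $x=\sqrt{R_1}$ by (A.2.6). It is therefore positive at $x=g$:

$$\{R_0+(1+\epsilon)g\}^2<2.78P(g).\tag{A.2.7}$$

Since $\theta g\le\theta\sqrt{R_1}\le1$, a power series expansion gives

$$\int_0^g(g-z)e^{\theta z}dz\le g^2\{\tfrac12+(e-\tfrac52)\theta g\}\le\epsilon g^2.$$

As $f(\tau+z)\le f(\tau)e^{\theta z}$, Taylor's formula gives $J(\tau+g)\le f(\tau)P(g)$. Put $\bar A=A/f(\tau)$. By (A.1.3) and (A.2.3),

$$\frac A{\mathcal E_0}\ge\frac{\bar A(\tau+g)}{P(g)}=\frac{R_1-g^2+\bar Ag}{P(g)}.$$

Suppose that $\mathcal E_h\le\mathcal E_0$, that is, $Q\ge A^2/\mathcal E_0$. Then

$$B\le\bar A\Big(1-\frac A{\mathcal E_0}\Big)\le\frac{g\bar A\{R_0+(1+\epsilon)g-\bar A\}}{P(g)}\le\frac{g\{R_0+(1+\epsilon)g\}^2}{4P(g)}.$$

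By (A.2.7), $4B<2.78g$. This contradicts part d) and completes the proof. □

### C. Proof of Theorem 2 and of (V.1)

*a) The two bounds:* The function $J$ is log-concave, being an iterated integral of $f$. It is analytic and is not an exponential, so $\log J$ is strictly concave.

By (A.1.3), the tangent to $\log J$ at $t_0$ gives $J(x)<t_0\mathcal E_0e^{x/t_0-1}$ for $x\ne t_0$. By (II.2), $A=\mathbb E[\psi(M)\{1-M/(2t_0)\}]$. Since $\psi\ge0$, the Cauchy–Schwarz inequality gives

$$\mathcal E_h\le\mathbb E\Big(1-\frac M{2t_0}\Big)_+^2=\frac1{2t_0^2}\int_{-\infty}^{2t_0}J<\frac e2\,\mathcal E_0.$$

The tangent at zero gives $J(x)<eJ(0)$ at $x=J(0)/F(0)$. Hence $\mathcal E_0<eF(0)$ by (A.1.3). This is a case of Grünbaum's inequality [10]. On the other hand, $Q\le A$ and $\tau>0$, so

$$\mathcal E_h\ge A\ge\mathbb E\Phi(V-\Delta)\ge\Phi(-\Delta)=F(0).$$

The last inequality uses the symmetry of $V$ and the fact that $\Phi(z-\Delta)+\Phi(-z-\Delta)$ increases in $z\ge0$. Thus $\mathcal E_h>\mathcal E_0/e$.

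*b) The limit $\Delta\to\infty$:* We have $f(x/\Delta)=f(0)e^{x-x^2/(2\Delta^2)}$. Take a trial value $\tau=\gamma/\Delta$ with $\gamma>0$, and let $U=\gamma(1+hZ)$. By dominated convergence,

$$\Delta^2\,\mathbb E[M\psi(M)]/f(0)\to\mathbb E[(U-1)e^U].$$

The limit has the sign of $\gamma+\gamma h\Lambda'(\gamma h)-1$, which is strictly increasing in $\gamma$. The left side is nondecreasing in $\tau$. Hence $\Delta/c_h$ converges to the root $\gamma$. For this $\gamma$ and an independent copy $U'$ of $U$,

$$\Delta A/f(0)\to\mathbb Ee^U,\qquad\Delta Q/f(0)\to\mathbb Ee^{\min(U,U')}.$$

For $h=0$ we get $\Delta\mathcal E_0/f(0)\to e$. This proves (V.1) with $a=\gamma h$. Since $\Delta F(0)/f(0)\to1$, it also shows that $\mathcal E_0/F(0)\to e$.

*c) Sharpness:* Fix $\Delta$ and a small $\tau>0$. Let $V$ be a mixture of $\mathrm N(0,\tau^2)$ and $\mathrm N(0,\tau^{-2})$. As $\tau\to0$, the weight functions of the two components tend almost everywhere to $I_{\{m<0\}}$ and $1/2$. The corresponding values of $\mathbb E[M\psi(M)]$ tend to $-J(0)$ and $\Delta/2$.

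For small $\tau$ we can therefore choose the mixing proportion so that $\mathbb E[M\psi(M)]=0$. By Lemma 1, $\psi$ is then the DCSVM weight for $h=1$ and $K$ equal to the density of $V/\tau$. As $\tau\to0$, it tends to a positive multiple of $I_{\{m<0\}}+J(0)/\Delta$. Hence

$$\lim_{\tau\to0}\mathcal E_h\le\frac{\{F(0)+J(0)/\Delta\}^2}{F(0)}\le F(0)(1+\Delta^{-2})^2.$$

Here we used $J(0)\le F(0)/\Delta$, which follows from $F\le f/\Delta$ on $(-\infty,0]$. Letting $\Delta\to\infty$ and using part b) finishes the proof. □

### D. Proof of Theorem 3 and Lemma 2

We use the notation of Appendix A, with $d_i=\rho M_i+by_i+\boldsymbol\xi_i^{\mathrm T}\mathbf w$ and $r=r_n$. By Lemma 1, the numbers $c,A,Q,H$ have positive finite limits. For a constant $C$, let

$$\mathcal U_C=\{\mathbf u:\|\mathbf u\|\le Cr,\ \|\mathbf w\|_1\le C\sqrt s\,r\}.$$

All estimates below are uniform in $\mathbf a\in\mathcal T$.

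*a) The remainder:* Let $\varphi_m(d)=\ell(m+d)-\ell(m)+\psi(m)d\ge0$. We claim that

$$\sup_{\mathbf u\in\mathcal U_C}\Big|\frac1n\sum_{i=1}^n\varphi_{M_i}(d_i)-\mathbb E\varphi_M(d)\Big|=O_p(r^{7/3}).\tag{A.4.1}$$

The function $\varphi_m(d)$ is the average over $T$ of

$$(T-m-d)_+-(T-m)_++dI_{\{T>m\}}.$$

This expression is 1-Lipschitz in $d$ and lies between $0$ and $(|d|-|T-m|)_+$. Let $\delta=r^{2/3}$. We split the average into a near part, where $|T-m|\le\delta$, and a far part.

The near part vanishes at $d=0$ and has Lipschitz constant $\pi(m)=\mathrm P(|T-m|\le\delta)$. Since $(1+m^2)f(m)$ is bounded, $\mathbb E[\pi(M)^2(1+M^2)]=O(\delta)$. Let $\varepsilon_i$ be independent random signs. By symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12], the expected supremum for the near part is at most

$$\frac4n\,\mathbb E\sup_{\mathcal U_C}\Big|\sum_i\varepsilon_i\pi(M_i)d_i\Big|=O\Big(r\sqrt{\frac\delta n}+\sqrt s\,r\sqrt{\frac{\delta\log p}n}\Big)=O(r^{7/3}).$$

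Here we used that $\sum_i\varepsilon_i\pi(M_i)\boldsymbol\xi_i$ is conditionally $\mathrm N(\mathbf 0,\sum_i\pi(M_i)^2\boldsymbol\Sigma)$.

The far part lies between $0$ and $(|d|-\delta)_+$. Its expectation is at most $\mathbb Ed^6/\delta^5=O(r^{8/3})$.

For its empirical mean we use Chevet's inequality [19, Theorem 8.7.1]. It states that, for a standard Gaussian matrix $\mathbf G$ and bounded sets $S_1,S_2$,

$$\mathbb E\sup_{\mathbf z_1\in S_1,\,\mathbf z_2\in S_2}\mathbf z_1^{\mathrm T}\mathbf G\mathbf z_2\le C_0\{\operatorname{rad}(S_1)\operatorname{width}(S_2)+\operatorname{rad}(S_2)\operatorname{width}(S_1)\},$$

where rad is the Euclidean radius, width is the Gaussian width, and $C_0$ is an absolute constant. Take

$$S_1=\{\mathbf z\in\mathbb R^n:\|\mathbf z\|_2\le(r\sqrt n)^{-1},\ \|\mathbf z\|_{6/5}\le n^{-1/6}\},\qquad S_2=\{\boldsymbol\Sigma^{1/2}\mathbf w:\mathbf u\in\mathcal U_C\}.$$

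Their widths are $O(1)$ and $O(r^2\sqrt n)$, so the bound is $O(r)$. The set $S_1$ is the dual unit ball of the norm

$$\mathbf z\mapsto\inf\{\|\mathbf z'\|_2/(r\sqrt n)+\|\mathbf z''\|_6/n^{1/6}:\mathbf z=\mathbf z'+\mathbf z''\}.$$

We absorb $\rho M_i+by_i$ into the second summand. Uniformly on $\mathcal U_C$, we can then write

$$d_i=z_i'+z_i'',\qquad\|\mathbf z'\|_2=O_p(r^2\sqrt n),\qquad\|\mathbf z''\|_6=O_p(rn^{1/6}).\tag{A.4.2}$$

Since $(|d_i|-\delta)_+\le2z_i'^2/\delta+32z_i''^6/\delta^5$, the empirical mean of the far part is $O_p(r^{8/3})$. This proves (A.4.1).

*b) The quadratic expansion:* Let $\mathcal F(\mathbf u)$ be the objective (I.1), minus its value at $\mathbf u=\mathbf 0$, divided by $c\Delta A$. Write $\psi_i=\psi(M_i)$ and define

$$\zeta_0=\frac{\sum_i\psi_iy_i}{\sqrt{nQ}},\quad\boldsymbol\zeta=\frac{\sum_i\psi_i\boldsymbol\xi_i}{(\sum_i\psi_i^2)^{1/2}},\quad\hat\sigma=\sigma\Big(\frac{\sum_i\psi_i^2}{nQ}\Big)^{1/2},\quad S=\frac{\sum_i\psi_iM_i}{n\Delta A}.$$

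If all $\psi_i$ vanish, set $\boldsymbol\zeta=\boldsymbol\xi_1$. Given all $(M_i,y_i)$, the vector $\boldsymbol\zeta$ is $\mathrm N(\mathbf 0,\boldsymbol\Sigma)$, so it is independent of $\zeta_0$. The variable $\zeta_0$ is asymptotically standard normal. Also $\hat\sigma/\sigma=1+O_p(n^{-1/2})$ and $S=O_p(n^{-1/2})$.

By (II.4), $\mathcal F=\mathcal L+(n\Delta A)^{-1}\sum_i\varphi_{M_i}(d_i)$, where

$$\mathcal L(\mathbf u)=-S\rho-\sigma\zeta_0b-\hat\sigma\boldsymbol\zeta^{\mathrm T}\mathbf w+\sigma\{\mathrm{pen}_{\mathbf a}((1+\rho)\mathbf v+\mathbf w)-\mathrm{pen}_{\mathbf a}(\mathbf v)\}.$$

Thus $\mathcal F\ge\mathcal L$ everywhere. Since $\mathbb E[\psi(M)d]=0$, equations (A.1.2) and (A.4.1) give, uniformly on $\mathcal U_C$,

$$\mathcal F(\mathbf u)=\tfrac12(H\rho^2+b^2+\|\mathbf w\|_{\boldsymbol\Sigma}^2)+\mathcal L(\mathbf u)+O_p(r^{7/3}).\tag{A.4.3}$$

*c) Localization:* Fix $\bar a$ strictly between $\sqrt2$ and $\min_{\mathcal T}a_1$. With probability tending to one,

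$$\max(\sigma,\hat\sigma)\|\boldsymbol\zeta\|_\infty\le\bar a\sigma\sqrt{\log p},\qquad|S|+\sigma|\zeta_0|\le r.$$

The eigenvalue condition gives $\|\mathbf v\|_2=O(1)$ and $\|\mathbf w\|_2=O(\|\mathbf u\|)$. By the triangle inequality and the convexity of $\|\cdot\|_2^2$, the increment of $\mathrm{pen}_{\mathbf a}$ in $\mathcal L$ is at least $a_1\sqrt{\log p}\,\{\|\mathbf w\|_1-O(\sqrt s)\|\mathbf u\|\}$. On the event above we therefore have, for all $\mathbf u$,

$$\mathcal L(\mathbf u)\ge C_1\sqrt{\log p/n}\,\|\mathbf w\|_1-C_2r\|\mathbf u\|,\tag{A.4.4}$$

with positive constants $C_1,C_2$. Hence $\mathcal F(\mathbf u)\le0$ implies $\|\mathbf w\|_1\le(C_2/C_1)\sqrt s\|\mathbf u\|$.

If such a point had $\|\mathbf u\|\ge C_3r$, convexity would give one with $\|\mathbf u\|=C_3r$. At that point, (A.4.3) and (A.4.4) yield

$$\mathcal F(\mathbf u)\ge\{\tfrac12\min(H,1)C_3^2-C_2C_3-o_p(1)\}r^2,$$

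which is positive for large $C_3$. So, for some $C$, all minimizers of $\mathcal F$ lie in $\mathcal U_C$ with probability tending to one.

Now let

$$\mathcal G(b,\mathbf w)=\tfrac12(b^2+\|\mathbf w\|_{\boldsymbol\Sigma}^2)-\sigma\zeta_0b-\sigma\boldsymbol\zeta^{\mathrm T}\mathbf w+\sigma\{\mathrm{pen}_{\mathbf a}(\mathbf v+\mathbf w)-\mathrm{pen}_{\mathbf a}(\mathbf v)\}.$$

Its minimizer subject to $\boldsymbol\mu^{\mathrm T}\mathbf w=0$ is $(b^*,\mathbf w^*)=(\sigma\zeta_0,\mathbf w_{\mathbf a}^*(\sigma))$. The same argument shows that $(0,b^*,\mathbf w^*)\in\mathcal U_C$ with probability tending to one.

*d) Separating length from direction:* Each term of $\mathcal G$ is $O_p(r^2)$ on $\mathcal U_{2C}$, with the $\ell_1$ and $\ell_2$ increments counted separately. By homogeneity, each of them appears in the expansion (A.4.3) of $\mathcal F(\rho,(1+\rho)b,(1+\rho)\mathbf w)$ with a factor $1+O_p(r)$. Uniformly on $\mathcal U_{2C}$, therefore,

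$$\mathcal F(\rho,(1+\rho)b,(1+\rho)\mathbf w)=\mathcal G(b,\mathbf w)+\mathcal H(\rho)+O_p(r^{7/3}),$$

where $\mathcal H(\rho)=H\rho^2/2-S\rho+\sigma\{\mathrm{pen}_{\mathbf a}((1+\rho)\mathbf v)-\mathrm{pen}_{\mathbf a}(\mathbf v)\}$.

Write a minimizer of $\mathcal F$ as $(\hat\rho,(1+\hat\rho)\hat b,(1+\hat\rho)\hat{\mathbf w})$. Compare it with the point that has the same $\hat\rho$ and has $(b^*,\mathbf w^*)$ in place of $(\hat b,\hat{\mathbf w})$. The term $\mathcal H$ cancels, and

$$\mathcal G(\hat b,\hat{\mathbf w})\le\mathcal G(b^*,\mathbf w^*)+O_p(r^{7/3}).$$

Strong convexity gives $|\hat b-b^*|+\|\hat{\mathbf w}-\mathbf w^*\|_{\boldsymbol\Sigma}=O_p(r^{7/6})$.

The fitted rule is $\operatorname{sgn}\{\hat b+\mathbf x^{\mathrm T}(\mathbf v+\hat{\mathbf w})\}$. Its excess error is

$$\frac12\sum_\pm\Phi\Big(-\frac{\Delta\pm\hat b}{(1+\|\hat{\mathbf w}\|_{\boldsymbol\Sigma}^2)^{1/2}}\Big)-\Phi(-\Delta)=\frac{\Delta\phi(\Delta)}2(\hat b^2+\|\hat{\mathbf w}\|_{\boldsymbol\Sigma}^2)\{1+O_p(r^2)\}.$$

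This proves (i).

*e) Relative error:* The directional derivative of $\mathrm{pen}_{\mathbf a}$ at $\mathbf v$ is

$$\mathrm{lin}_{\mathbf a}(\mathbf w)=a_1\sqrt{\log p}\,\{\operatorname{sgn}(\mathbf v)^{\mathrm T}\mathbf w+\|\mathbf w_{\mathbb A^{\mathrm c}}\|_1+2a_2\sqrt s\,\mathbf v^{\mathrm T}\mathbf w\}.$$

For $j\in\mathbb A$ we have $0\le|v_j+w_j|-|v_j|-\operatorname{sgn}(v_j)w_j\le w_j^2/(2|v_j|)$. By Assumption 2, there is a sequence $\epsilon_n\to0$ such that, for all $\mathbf w$,

$$0\le\sigma\{\mathrm{pen}_{\mathbf a}(\mathbf v+\mathbf w)-\mathrm{pen}_{\mathbf a}(\mathbf v)-\mathrm{lin}_{\mathbf a}(\mathbf w)\}\le\epsilon_n\|\mathbf w\|_{\boldsymbol\Sigma}^2.\tag{A.4.5}$$

Define

$$\mathbf W_{\mathbf a}=\operatorname*{argmin}_{\boldsymbol\mu^{\mathrm T}\mathbf w=0}\ \tfrac12\|\mathbf w\|_{\boldsymbol\Sigma}^2-\boldsymbol\zeta^{\mathrm T}\mathbf w+\mathrm{lin}_{\mathbf a}(\mathbf w),\qquad\Omega(\boldsymbol\zeta)=\inf_{\mathbf a\in\mathcal T}\|\mathbf W_{\mathbf a}\|_{\boldsymbol\Sigma}.$$

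By homogeneity, $\sigma\mathbf W_{\mathbf a}$ solves (III.1) with $\mathrm{lin}_{\mathbf a}(\mathbf w)$ in place of $\mathrm{pen}_{\mathbf a}(\mathbf v+\mathbf w)$. Strong convexity and (A.4.5) give

$$\|\mathbf w^*-\sigma\mathbf W_{\mathbf a}\|_{\boldsymbol\Sigma}^2\le2\epsilon_n\|\sigma\mathbf W_{\mathbf a}\|_{\boldsymbol\Sigma}^2.\tag{A.4.6}$$

Let $\mathcal V$ be the space of vectors supported on $\mathbb A$ and orthogonal to $\boldsymbol\mu$, $\mathbf v$ and $\operatorname{sgn}(\mathbf v)$. Its dimension is at least $s-3$. Optimality gives $\mathbf z^{\mathrm T}\boldsymbol\Sigma\mathbf W_{\mathbf a}=\mathbf z^{\mathrm T}\boldsymbol\zeta$ for all $\mathbf z\in\mathcal V$ and all $\mathbf a$. Hence $\Omega^2$ is bounded below by a chi-squared variable with $\dim\mathcal V$ degrees of freedom. It follows that $s=O_p(\zeta_0^2+\Omega^2)$.

Assumption 2 gives $r^{7/6}=o(\sqrt{s/n})$. The remainder in (i) is therefore negligible relative to $\sigma(\zeta_0^2+\Omega^2)^{1/2}$. Taking the infimum over $\mathcal T$ in (i) and using (A.4.6) proves (ii).

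Finally, $\boldsymbol\Sigma^{1/2}\mathbf W_{\mathbf a}$ is a proximal map of the standard Gaussian vector $\boldsymbol\Sigma^{-1/2}\boldsymbol\zeta$. Thus $\Omega$ is a 1-Lipschitz function of that vector, and $\operatorname{Var}\Omega\le1$ by the Gaussian Poincaré inequality. If $s\to\infty$, then $\mathbb E\Omega\to\infty$, and $(\zeta_0^2+\Omega^2)/(\mathbb E\Omega)^2\to1$ in probability. The number $\mathbb E\Omega$ is the same for both losses, and $\mathcal E_{h_n}\to\mathcal E_{\bar h}$. Applying (ii) with bandwidths $h_n$ and $0$ proves (iii). □

*f) Proof of Lemma 2:* At the minimizer, $\hat\alpha_i=\psi(M_i+d_i)$, and $\psi$ is bounded and Lipschitz. Part c) and (A.4.2) give $n^{-1}\sum_i|d_i|=O_p(r)$. Hence the first two empirical moments of the $\hat\alpha_i$ are $A+O_p(r)$ and $Q+O_p(r)$. □
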